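# From Junction Trees to Probabilistic Decision Graphs in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Jaeger's theorem that a junction tree can be transformed into a probabilistic decision graph of linear size for the same distribution. We sum out the variables of the junction tree one at a time, and keep each table row that is summed as a node of the graph. This one operation computes the parameters, factorizes the distribution, and shows that the graph is at most twice as large as the junction tree. The proof uses no conditional independence properties, and the tables may be unnormalized and contain zeros.

## 1 Introduction

Junction trees and probabilistic decision graphs (PDGs) are two data structures for exact inference on finite state spaces. The former are the standard tool for computing with Bayesian networks (Lauritzen & Spiegelhalter 1988). The latter originate in verification (Bozga & Maler 1999), and were given their general form by Jaeger (2004). Jaeger's main result, his Theorem 5.1, says that any junction tree can be effectively converted into an equivalent PDG whose size is larger by at most a constant factor.

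The original proof builds the graph from the root down, clique by clique. It maintains an invariant about the paths in the graph, estimates the size of each added part, and then appeals to conditional independence to show that suitable parameters exist.

In this paper we work from the leaves up and begin with the parameters. A row of $k\ge 2$ nonnegative numbers equals its sum times a probability vector. We leave the sum in the junction tree and make the vector a node of the PDG. The represented function is unchanged, and the $k$ new parameters are paid for by the $k-1$ table entries that have disappeared. The edges only have to record where each sum is used next.

We first define the two representations (section 2), and then prove the theorem directly from the definitions (section 3). The operations involved are familiar from variable elimination. We give their sources, and compare the argument with earlier ones, in section 4. No knowledge of this background is needed to check the proof.

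## 2 Definitions

Let $\boldsymbol X$ be a finite set of variables. Each $X\in\boldsymbol X$ has a finite range $R(X)$ with at least two elements. For $S\subseteq\boldsymbol X$ let $W[S]:=\prod_{X\in S}R(X)$ be the set of instantiations of $S$. In particular, $W[\emptyset]$ has one element. We write $W$ for $W[\boldsymbol X]$, and $\boldsymbol x[S]$ for the restriction of an instantiation $\boldsymbol x$ to $S$.

**Definition 2.1** A *probabilistic decision graph* $G$ consists of a rooted forest $F$ with vertex set $\boldsymbol X$, together with the following.

- Each variable $X$ has its own finite set $V_X$ of nodes. If $X$ is a root of $F$, then $|V_X|=1$.
- If $X$ is a child of $Y$ in $F$, then for every $\nu\in V_Y$ and $a\in R(Y)$ there is one edge labeled $a$ from $\nu$ to a node $succ(\nu,X,a)\in V_X$. Every node of $V_X$ receives an edge.
- Each node $\nu\in V_X$ carries a probability vector $p^\nu$ on $R(X)$.

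The *size* of $G$ is its number of parameters, $|G|:=\sum_X|V_X|\,|R(X)|$.

**Definition 2.2** An instantiation $\boldsymbol x\in W$ *reaches* one node $\nu_X(\boldsymbol x)$ in each $V_X$. This is the only node of $V_X$ if $X$ is a root, and $succ(\nu_Y(\boldsymbol x),X,\boldsymbol x[Y])$ if $X$ has parent $Y$. The distribution represented by $G$ is

$$P_G(\boldsymbol x):=\prod_{X\in\boldsymbol X}p^{\nu_X(\boldsymbol x)}(\boldsymbol x[X]).\tag{1}$$

These are the graphs, the size measure and the semantics of Jaeger (2004), who writes the product (1) as a recursion along $F$. A leaf variable of $F$ occurs only in its own factor, so summing out the variables from the leaves up shows that $P_G$ has total mass 1.

**Definition 2.3** A *junction tree* $J$ is a finite undirected tree, or forest, whose vertices are labeled with sets $C\subseteq\boldsymbol X$, called *cliques*. For each variable, the cliques containing it form a nonempty connected subgraph. Each clique has a table $\phi_C:W[C]\to[0,\infty)$, and the product

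$$\Phi(\boldsymbol x):=\prod_C\phi_C(\boldsymbol x[C])$$

is not identically zero. The distribution $P_J$ represented by $J$ is the one proportional to $\Phi$. The *size* of $J$ is its number of table entries, $|J|:=\sum_C|W[C]|$.

Junction trees are also given as a product of clique tables divided by a product of separator tables, where division by zero yields zero. Dividing each separator table into one adjacent clique table brings them into the above form without increasing their size.

The assumption $|R(X)|\ge2$, which Jaeger's size estimate also uses, is harmless. A variable with only one value can be dropped from $J$ and added to $G$ as an isolated node with one parameter. As usual, effectiveness refers to exact arithmetic on the table entries.

## 3 From Junction Trees to PDGs

**Theorem 3.1** (Jaeger 2004) From any junction tree $J$ one can compute a PDG $G$ with $P_G=P_J$ and $|G|\le 2|J|$.

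**Proof:** Add to $J$ an empty clique with table $1$, join it to one clique in each component, and make it the root. As long as there is a leaf $C$ other than the root, let $D$ be its parent and perform the step that applies.

- *Absorb.* If $C\subseteq D$, multiply $\phi_D$ by $\phi_C$ and delete $C$.
- *Eliminate.* Otherwise choose $X\in C\setminus D$. Since $D$ is the only neighbor of $C$, no other clique contains $X$. Put $S_X:=C\setminus\{X\}$. For each $\boldsymbol s\in W[S_X]$ write the row $\phi_C(\boldsymbol s,\cdot)$ as its sum $\psi(\boldsymbol s)$ times a probability vector:
$$\phi_C(\boldsymbol s,a)=\psi(\boldsymbol s)\,p^{(X,\boldsymbol s)}(a)\qquad(a\in R(X)).\tag{2}$$
For a zero row take the uniform vector. Create a node $(X,\boldsymbol s)\in V_X$ carrying this vector. Then replace $C$ by $S_X$ and $\phi_C$ by $\psi$.

Each step deletes a clique or a variable, and leaves a junction tree on the remaining variables. The process therefore ends with only the root left, holding some number $Z$, and with every variable eliminated exactly once. Absorption preserves the product of the tables, and elimination splits off one factor by (2). Hence

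$$\Phi(\boldsymbol x)=Z\prod_{X\in\boldsymbol X}p^{(X,\boldsymbol x[S_X])}(\boldsymbol x[X]).\tag{3}$$

*Size.* Creating a node with $k$ parameters removes $k-1\ge k/2$ entries from the tables of $J$, and no step adds entries. So at most $2|J|$ parameters are created.

*Edges.* Follow the table $\psi$ produced by the elimination of $X$. It is carried upward by zero or more absorptions, until either some variable $Y$ is eliminated from the resulting table, or it arrives at the root. In the first case make $Y$ the parent of $X$ in $F$, and in the second make $X$ a root of $F$. Parents are eliminated after their children, so $F$ is a forest. Absorption moves a table only to a superset of its clique. Thus $S_X\subseteq S_Y\cup\{Y\}$ in the first case, and $S_X=\emptyset$ in the second. A root variable therefore has a single node, and we can define the edges by restriction:

$$succ\big((Y,\boldsymbol t),X,a\big):=\big(X,(\boldsymbol t,a)[S_X]\big)\qquad(\boldsymbol t\in W[S_Y],\ a\in R(Y)).$$

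Going down from the roots, $\boldsymbol x$ reaches the node $(X,\boldsymbol x[S_X])$ for every $X$. In particular every node is reached by some $\boldsymbol x$, and we have a PDG $G$. By (1), equation (3) says that $\Phi=Z\,P_G$. Thus $P_G=P_J$. $\square$

The following example shows a complete run.

**Example 3.2** Let $X_1,X_2,X_3$ have range $\{0,1\}$. Let $J$ have the cliques $D=\{X_1,X_2\}$ and $C=\{X_2,X_3\}$, with tables

$$\phi_D=\begin{pmatrix}1&1\\2&3\end{pmatrix},\qquad \phi_C=\begin{pmatrix}1&3\\2&0\end{pmatrix},$$

whose rows are indexed by $X_1$ and $X_2$, respectively. Join the empty root to $D$. The three eliminations are listed below. After the first one, absorption multiplies the columns of $\phi_D$ by $4$ and $2$.

| $X$ | $S_X$ | rows | sums | vectors in $V_X$ |
|---|---|---|---|---|
| $X_3$ | $\{X_2\}$ | $(1,3),\ (2,0)$ | $4,\ 2$ | $(\frac14,\frac34),\ (1,0)$ |
| $X_2$ | $\{X_1\}$ | $(4,2),\ (8,6)$ | $6,\ 14$ | $(\frac23,\frac13),\ (\frac47,\frac37)$ |
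| $X_1$ | $\emptyset$ | $(6,14)$ | $20$ | $(\frac3{10},\frac7{10})$ |

The forest is $X_1\to X_2\to X_3$, and we have $Z=20$, $|J|=8$ and $|G|=10$. For $\boldsymbol x=(1,0,1)$ we get $P_G(\boldsymbol x)=\frac7{10}\cdot\frac47\cdot\frac34=\frac{2\cdot3}{20}=\Phi(\boldsymbol x)/Z$.

## 4 Related Work

The theorem and the constant 2 are due to Jaeger (2004). When no clique is contained in another, our process even returns the graph structure of his construction, with the new variables of each clique arranged in reverse order of elimination. What changes is the argument.

Jaeger's induction carries an invariant on the instantiations that reach the last layer of each clique. It attaches the next clique by one of two rules, according to whether the variable of that layer lies in the separator, and bounds the size by a geometric sum. The parameters are then specified as conditional probabilities of $P_J$. Their correctness rests on the Markov property of junction trees, which is taken as known, and their computation from the tables is left implicit. In section 3 there is one rule for all edges, and equation (2) gives the size bound, the parameters and their correctness. Events of probability zero cause no difficulty, because we never condition on an event.

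The other close source is the theory of AND/OR search graphs (Dechter & Mateescu 2007). There one chooses a pseudo tree for the model, forms its search tree, and merges nodes that agree on their contexts. Mateescu and Dechter (2005) observe that, for models without zeros, variable elimination traverses the resulting graph from the bottom up. Mateescu and Dechter (2007) normalize the weights of such a graph by passing constants upward; see also Mateescu, Dechter and Marinescu (2008). Our proof uses both ideas.

The size bound stated in that work is $O(nk^w)$, for $n$ variables, ranges of size at most $k$, and induced width $w$. This does not imply Theorem 3.1. For instance, attach to a clique of $m$ binary variables $2^m$ cliques of size two, each with one new binary variable. Then $|J|=5\cdot2^m$, while $nk^w$ is of order $4^m$. The theorem can be recovered along this route, but in several stages: derive a pseudo tree from $J$, place the contexts inside cliques, justify the merging, normalize, and count clique by clique. Taking the normalized rows as the definition of the nodes removes the need for pseudo trees, search trees and merging.

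The remaining ingredients are also known. Without the tables, our two steps are those of Graham's reduction for acyclic hypergraphs (see Beeri, Fagin, Maier & Yannakakis 1983). Splitting off conditional tables on the way to the root is how Lauritzen and Spiegelhalter (1988) obtain their set chain representation. Linking each variable to the one that consumes its sums is the principle of bucket elimination (Dechter 1996). Recording an inference computation as a graph underlies compilation into arithmetic circuits (Darwiche 2000, Park & Darwiche 2002, Chavira & Darwiche 2007). Our contribution is to arrange these ideas, with the count of removed entries, into a direct proof that invokes none of the results just cited.

## 5 Conclusion

A PDG for a junction tree is a by-product of computing its normalizing constant. The rows that are summed become the nodes, and the flow of the sums gives the edges. The linear size bound holds because summing a row removes at least half of its entries.
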